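\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\eps}{\epsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}

\title{Sublinear Policy Value Estimation from One Variance Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kong, Valiant and Brunskill that the optimal value of a disjoint linear bandit with Gaussian contexts can be estimated from fewer samples than the dimension. We recover their bounds for both known and unknown context covariance, with the same sample budget and with noise that need only have bounded variance. Their expansions of $U$-statistics, and the moment bounds they import, are replaced by one inequality for the variance of a product of independent random matrices, which follows in a few lines from the law of total variance.
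\end{abstract}

\section{Introduction}

We consider a linear contextual bandit with $K$ arms and Gaussian contexts in $\mathbb{R}^d$, and ask for the expected reward of the best policy. Finding a good policy generally takes a number of samples linear in $d$. Kong, Valiant and Brunskill~\cite{KVB} showed that its value can be estimated much sooner. Up to logarithmic factors, $\sqrt d/\eps^2$ pulls per arm give accuracy $\eps$ when the context covariance is known, and $o(d)$ pulls suffice for fixed $K$ and $\eps$ when it is not.

Their proof reduces the problem to estimating each entry of the covariance matrix $H$ of the $K$ mean rewards. The reduction is brief, and most of the work goes into the variance of the entry estimators. These are $U$-statistics modeled on those of Kong and Valiant~\cite{KV} for regression (see also Dicker~\cite{Dicker}). Their summands share samples, so the second moments are expanded and sorted by which indices coincide. Diagonal and off-diagonal entries are treated separately, as are known and unknown covariance. This takes five variance bounds (Propositions 2, 3, 5, 6 and 7 of~\cite{KVB}), and the hardest step, a moment bound for long chains of samples, is imported as Lemma~2 of~\cite{KV}.

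The closest later work that we know of is by Lee, Kong, Pacchiano, Muthukumar and Brunskill~\cite{Lee}. In a more general bandit model, they take inner products of estimates computed from two halves of the data, as we do when the covariance is known. Their guarantee does not recover the theorems of~\cite{KVB}: it assumes sub-Gaussian noise, has additional logarithmic factors, and handles an unknown covariance using about $d$ unlabeled contexts.

Our contribution is to obtain all the required variance bounds from one observation. Let $\nu(A)$ be the largest variance of $p^\top Aq$ over unit vectors $p,q$. Then \emph{the quantity $1+d\,\nu(A)$ is submultiplicative over independent factors whose means have norm at most one}. We estimate each entry of $H$ using products of independent empirical averages. For a single average, $\nu$ is bounded by a one-dimensional fourth moment, and the bound for a product is then read off by multiplying. There are no index patterns to count, diagonal entries need no separate treatment, and known covariance is the case of two factors. The saving is largest for unknown covariance, where Lemma~2 of~\cite{KV} is no longer needed.

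The inequality has close relatives. For scalars of mean one it is Goodman's formula for the variance of a product~\cite{Goodman}. Huang, Niles-Weed, Tropp and Ward~\cite{HNTW} also remove one independent factor at a time to get multiplicative bounds. They control the Schatten norms of the fluctuation, which are large for our factors when there are fewer than $d$ samples. Koltchinskii and Li~\cite{KL} evaluate multilinear forms at independent estimators, and also distinguish directional error from error in norm.

The outer steps of the argument are not new. Taking medians, projecting onto the positive semidefinite (PSD) cone and applying Chatterjee's comparison inequality~\cite{Chatterjee} is the scheme of~\cite{KVB}, and the polynomial approximation is from~\cite{KV}. We prove these steps as well, so that only textbook facts are assumed.

\section{Problem Setting}

There are $K\ge2$ arms. A pull of arm $a$ reveals a context $x\sim N(0,\Sigma)$ in $\mathbb{R}^d$ and a reward
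\[
y=\beta_a^\top x+b_a+\eta,\qquad \E[\eta\mid x]=0,\qquad \E[\eta^2\mid x]\le\sigma^2 .
\]
Pulls are independent, and those of the same arm are identically distributed. The parameters $\beta_a$ and $b_a$ are unknown, and the quantity to be estimated is $OPT=\E[\max_a(\beta_a^\top x+b_a)]$.

If $\Sigma$ is known, we whiten the contexts so that $\Sigma=I$, and set $\rho=1$. Otherwise we are given bounds $0\le\sigma_{\min}\le\sigma_{\max}$ on its eigenvalues. We then divide the contexts by $\sqrt{\sigma_{\max}}$ and set $\rho=\sigma_{\min}/\sigma_{\max}$. In the new coordinates, the scale $R=\max(\sigma,\max_a\|\beta_a\|)$ is treated as a constant in~\cite{KVB}. We measure rewards in units of $R$, so that
\begin{equation}\label{eq:norm}
\rho I\preceq\Sigma\preceq I,\qquad \|\beta_a\|\le1,\qquad \sigma\le1 .
\end{equation}
The estimator is homogeneous in the rewards and does not need to know $R$. No bound on $b_a$ is assumed. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix.

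\section{Summary of Results}

Theorems~\ref{thm:known} and~\ref{thm:unknown} below give the error bounds of the two main theorems of~\cite{KVB} (Theorems 4 and 5 there), with explicit constants. We first state what they imply for the total number $T$ of pulls.

\begin{cor}[Sample complexity, known covariance]\label{cor:known}
Let $\eps\ge\sqrt{\log K}/d^{1/4}$. Algorithm~\ref{alg:main} achieves error at most $\eps$ with probability at least $1-\delta$ from
\[
T=O\Big(K\Big\lceil\frac{\sqrt d\log K}{\eps^2}\Big\rceil\log\frac K\delta\Big)
\]
pulls.
\end{cor}

When the covariance is unknown, an integer parameter $k\ge1$ trades variance against a bias of at most
\[
\alpha_k=\min\big(k^{-2},\,2e^{-k\sqrt\rho}\big).
\]

\begin{cor}[Sample complexity, unknown covariance]\label{cor:unknown}
Let $\eps\ge\sqrt{\log K}/d^{1/4}$, and let $k$ satisfy $\alpha_k\le\eps^2/(32\log K)$. Algorithm~\ref{alg:main} achieves error at most $\eps$ with probability at least $1-\delta$ from
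\[
T=O\Big(\Big(k\,d^{1-\frac1{k+2}}K^{\frac2{k+2}}+k^{O(k)}K\Big\lceil\frac{\sqrt d\log K}{\eps^2}\Big\rceil\Big)\log\frac K\delta\Big)
\]
pulls.
\end{cor}

Our algorithm is a simplified version of the one in~\cite{KVB}. Appendix~\ref{app:original}, which is not needed for the results above, shows that the same inequality also proves the bounds for their original estimators. We do not revisit their lower bounds.

\section{The Estimators}

The vector $(\beta_a^\top x+b_a)_{a\le K}$ is Gaussian, with mean $b=(b_a)$ and covariance $H_{a,a'}=\beta_a^\top\Sigma\beta_{a'}$. Hence
\[
OPT=\Phi(b,H),\qquad\text{where}\quad \Phi(b,H)=\E_{Z\sim N(0,H)}\big[\max_a(b_a+Z_a)\big].
\]
An average of rewards estimates $b_a$. For $H$, two pulls $(x,y)$ and $(x',y')$ of arm $a$ give the vector $\frac12(y-y')(x-x')$, which has mean $\Sigma\beta_a$ and does not involve $b_a$. We form two independent averages $u_a,v_a$ of such vectors for each arm. If $S_1,S_2,\dots$ are sample covariance matrices of further disjoint sets of contexts, then by independence
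\begin{equation}\label{eq:mean}
\E\big[u_a^\top S_1\cdots S_t\,v_{a'}\big]=\beta_a^\top\Sigma^{t+2}\beta_{a'}
\end{equation}
for all $a,a'$, equal or not. When $\Sigma=I$, the case $t=0$ gives $H_{a,a'}$. In general we combine $t=0,\dots,k$, with coefficients $c_t$ chosen so that $\sum_tc_t\Sigma^{t+2}$ is close to $\Sigma$.

\subsection{Main Algorithm}

Let $n\ge1$ be an integer, let $\delta\in(0,1)$, and let $L$ be the least odd integer with $L\ge8\log(2K^2/\delta)$. Algorithm~\ref{alg:main} pulls each arm $5nL$ times. This is within the budget $n\lceil48(\log(K^2/\delta)+1)\rceil$ of~\cite{KVB}.

\begin{algorithm}[ht]
\caption{Estimating $OPT$ by products of independent averages}\label{alg:main}
\begin{algorithmic}[1]
\FOR{each of $L$ independent rounds}
\STATE Pull each arm $a$ a total of $5n$ times, and let $\hat b_a$ be its average reward.
\STATE Group the first $4n$ pulls of arm $a$ into $2n$ pairs. Let $u_a$ and $v_a$ be the averages of $\frac12(y-y')(x-x')$ over the first $n$ pairs and the last $n$ pairs.
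\IF{the covariance is known}
\STATE $\hat H_{a,a'}\gets u_a^\top v_{a'}$ for all $a,a'$.
\ELSE
\STATE From the remaining $s=Kn$ contexts, form $k$ disjoint blocks of size $m=\lfloor s/k\rfloor$. Let $S_j$ be the average of $xx^\top$ over block $j$.
\STATE $\hat H_{a,a'}\gets\sum_{t=0}^kc_t\,u_a^\top S_1\cdots S_t\,v_{a'}$, with $c_t$ from Lemma~\ref{lem:poly}. (If $k>s$, set $\hat H\gets0$.)
\ENDIF
\ENDFOR
\STATE Let $\tilde b$ and $\tilde H$ be the entrywise medians of $\hat b$ and $\hat H$ over the rounds.
\STATE \textbf{Output}: $\widehat{OPT}=\Phi(\tilde b,M)$, where $M$ is a PSD matrix minimizing $\|M-\tilde H\|_\infty$.
\end{algorithmic}
\end{algorithm}

As in~\cite{KVB}, the last line can be carried out by semidefinite programming and Monte Carlo sampling. Entrywise accuracy is enough because of the following inequality, proved in Appendix~\ref{app:compare}.

\begin{proposition}[Chatterjee~\cite{Chatterjee}, in the form used in~\cite{KVB}]\label{prop:compare}
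For $b,b'\in\mathbb{R}^K$ and PSD matrices $H,H'\in\mathbb{R}^{K\times K}$,
\[
|\Phi(b,H)-\Phi(b',H')|\le\|b-b'\|_\infty+2\sqrt{\|H-H'\|_\infty\log K}.
\]
\end{proposition}

\begin{theorem}[Main theorem, known covariance]\label{thm:known}
With probability at least $1-\delta$,
\[
|OPT-\widehat{OPT}|\le12\sqrt{\log K}\Big(\frac{d+n}{n^2}\Big)^{1/4}.
\]
\end{theorem}

\begin{theorem}[Main theorem, unknown covariance]\label{thm:unknown}
For every integer $k\ge1$, with probability at least $1-\delta$,
\[
|OPT-\widehat{OPT}|\le4\sqrt{\log K}\bigg(\alpha_k+f(k)\max\Big(1,\frac ds\Big)^{k/2}\sqrt{\frac{d+n}{n^2}}\bigg)^{1/2},
\]
where $s=Kn$ and $f(k)=8k\cdot11^{k+2}(7k)^{k/2}$.
\end{theorem}

The next two subsections bound the error of one entry of $\hat H$ in one round. The routine passage from there to the theorems is in Appendix~\ref{app:upper}.

\subsection{Estimating $H$ with Known Covariance}

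The \emph{weak variance} of a random matrix $A$ with square-integrable entries is
\[
\nu(A)=\sup_{\|p\|,\|q\|\le1}\Var[p^\top Aq].
\]
Row and column vectors count as matrices. For a scalar, $\nu$ is the variance. Averaging $n$ independent copies of $A$ divides $\nu$ by $n$.

\begin{lemma}[Product inequality]\label{lem:product}
Let $A$ and $B$ be independent, where $A$ has $d$ columns, $B$ has $d$ rows, and $\|\E A\|,\|\E B\|\le1$. Then $\|\E[AB]\|\le1$ and
\[
1+d\,\nu(AB)\le\big(1+d\,\nu(A)\big)\big(1+d\,\nu(B)\big).
\]
\end{lemma}

\begin{proof}
The first claim holds because $\E[AB]=\E A\,\E B$. Let $\|p\|,\|q\|\le1$. Conditioning on $B$, the law of total variance gives
\[
\Var[p^\top ABq]=\E\,\Var[p^\top A(Bq)\mid B]+\Var[(p^\top\E A)Bq]\le\nu(A)\,\E\|Bq\|^2+\nu(B).
\]
The mean of $Bq$ has norm at most $1$, and each of its $d$ coordinates has variance at most $\nu(B)$, so $\E\|Bq\|^2\le1+d\,\nu(B)$. Thus $\nu(AB)\le\nu(A)+\nu(B)+d\,\nu(A)\nu(B)$, as claimed.
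\end{proof}

We now bound $\nu$ for the individual factors. For $x\sim N(0,\Sigma)$ and $\|p\|,\|q\|\le1$, Cauchy--Schwarz and~\eqref{eq:norm} give $\E[(p^\top x)^2(q^\top x)^2]\le3$. Hence $\nu(xx^\top)\le3$. Likewise $\nu\big((\beta_a^\top x+\eta)x\big)\le4$, because
\[
\E[(\beta_a^\top x+\eta)^2(p^\top x)^2]\le\E[(\beta_a^\top x)^2(p^\top x)^2]+\E[(p^\top x)^2]\le4 .
\]
The vector $\frac12(y-y')(x-x')$ has this same form, with context $(x-x')/\sqrt2\sim N(0,\Sigma)$ and noise $(\eta-\eta')/\sqrt2$ of conditional mean zero and conditional variance at most $1$. So all our factors have means of norm at most $1$, and
\begin{equation}\label{eq:factors}
\nu(u_a)=\nu(v_a)\le\frac4n,\qquad \nu(S_j)\le\frac3m .
\end{equation}

\begin{proposition}\label{prop:known}
With known covariance, for each $a,a'$, with probability at least $3/4$,
\[
|\hat H_{a,a'}-H_{a,a'}|\le8\sqrt{\frac{d+n}{n^2}} .
\]
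\end{proposition}

\begin{proof}
The estimate is unbiased by~\eqref{eq:mean}. By Lemma~\ref{lem:product} and~\eqref{eq:factors}, its variance is at most $\big((1+4d/n)^2-1\big)/d\le16(d+n)/n^2$. Apply Chebyshev's inequality.
\end{proof}

\subsection{Estimating $H$ with Unknown Covariance}

The coefficients come from the following variant of an approximation in~\cite{KV}. Appendix~\ref{app:poly} gives them explicitly.

\begin{lemma}\label{lem:poly}
There are $c_0,\dots,c_k$, depending only on $k$ and $\rho$, such that $\sum_t|c_t|\le11^{k+2}$ and $\big|z-\sum_{t=0}^kc_tz^{t+2}\big|\le\alpha_k$ for all $z\in[\rho,1]$.
\end{lemma}

\begin{proposition}\label{prop:unknown}
With unknown covariance, for each $a,a'$, with probability at least $3/4$,
\[
|\hat H_{a,a'}-H_{a,a'}|\le\alpha_k+f(k)\max\Big(1,\frac ds\Big)^{k/2}\sqrt{\frac{d+n}{n^2}} .
\]
\end{proposition}

\begin{proof}
If $k>s$, the left side is at most $1$ and the right side exceeds $1$. So let $k\le s$. By~\eqref{eq:mean} and Lemma~\ref{lem:poly}, the bias is at most $\|\Sigma-\sum_tc_t\Sigma^{t+2}\|\le\alpha_k$. Applying Lemma~\ref{lem:product} repeatedly, with~\eqref{eq:factors},
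\begin{equation}\label{eq:chain}
\Var[u_a^\top S_1\cdots S_t\,v_{a'}]\le\frac{(1+\frac{4d}n)^2(1+\frac{3d}m)^t-1}{d}
\le\Big(1+\frac{3d}m\Big)^t\Big(\frac8n+\frac{16d}{n^2}+\frac{3t}m\Big),
\end{equation}
where the second step uses $(1+3d/m)^{-t}\ge1-3td/m$. Since $m\ge s/(2k)\ge n/k$ and $t\le k$, this is at most
\[
\big(7k\max(1,d/s)\big)^k\cdot16k^2\,\frac{d+n}{n^2}.
\]
By the triangle inequality in $L^2$, the standard deviation of $\hat H_{a,a'}$ is at most $11^{k+2}$ times the square root of this quantity. Apply Chebyshev's inequality at two standard deviations.
\end{proof}

\section{Conclusion}

An average of $n\ll d$ samples can be far from its mean in norm while being accurate in each fixed direction. Lemma~\ref{lem:product} measures how much of this directional accuracy survives multiplication, and this accounts for both sublinear rates. Our estimates of $H$ use Gaussianity only through a fourth moment bound, so the same argument applies to other centered context distributions satisfying such a bound. Gaussianity is needed to express $OPT$ in terms of $b$ and $H$.

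\appendix

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

\begin{proof}
This is Chatterjee's interpolation argument~\cite{Chatterjee}. Changing $b$ to $b'$ moves the maximum by at most $\|b-b'\|_\infty$, so assume $b=b'$. For $\lambda>0$ let $F(r)=\lambda^{-1}\log\sum_ae^{\lambda r_a}$. Then $0\le F(r)-\max_ar_a\le\lambda^{-1}\log K$. The gradient $\pi=\nabla F$ is a probability vector and $\nabla^2F=\lambda(\mathrm{diag}(\pi)-\pi\pi^\top)$, so the absolute entries of $\nabla^2F$ sum to at most $2\lambda$.

Take independent $Z\sim N(0,H)$ and $Z'\sim N(0,H')$, and let $r_\theta=b+\sqrt\theta\,Z+\sqrt{1-\theta}\,Z'$. Gaussian integration by parts states that $\E[Z_ag(Z)]=\sum_{a'}H_{a,a'}\E[\partial_{a'}g(Z)]$ for smooth $g$ with bounded gradient. For $0<\theta<1$ it gives
\[
\frac{d}{d\theta}\E F(r_\theta)
=\frac12\E\Big[\nabla F(r_\theta)^\top\Big(\frac Z{\sqrt\theta}-\frac{Z'}{\sqrt{1-\theta}}\Big)\Big]
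=\frac12\sum_{a,a'}(H-H')_{a,a'}\,\E[\partial_a\partial_{a'}F(r_\theta)].
\]
This is at most $\lambda\|H-H'\|_\infty$ in absolute value. Hence $|\Phi(b,H)-\Phi(b,H')|\le\lambda\|H-H'\|_\infty+\lambda^{-1}\log K$. Take the infimum over $\lambda$.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorems~\ref{thm:known} and~\ref{thm:unknown}]
Let $\gamma$ be the bound in Proposition~\ref{prop:known} or~\ref{prop:unknown}, as appropriate. A reward has variance at most $2$, so also $|\hat b_a-b_a|\le\sqrt{2/n}$ with probability at least $3/4$. A median violates its bound only if at least half of the rounds do. By Hoeffding's inequality this has probability at most $e^{-L/8}\le\delta/(2K^2)$. There are $K^2+K$ medians, so with probability at least $1-\delta$,
\[
\|\tilde H-H\|_\infty\le\gamma\qquad\text{and}\qquad\|\tilde b-b\|_\infty\le\sqrt{2/n}.
\]
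Since $H$ is PSD, $\|M-\tilde H\|_\infty\le\gamma$, and so $\|M-H\|_\infty\le2\gamma$. Proposition~\ref{prop:compare} and $\gamma\ge8/n$ now give
\[
|OPT-\widehat{OPT}|\le\sqrt{2/n}+2\sqrt{2\gamma\log K}\le4\sqrt{\gamma\log K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:known} and~\ref{cor:unknown}]
Let $\tau=\eps^2/(32\log K)$. It suffices to choose $n$ so that $\gamma\le2\tau$, and then $T=5KnL$. Since $1/\tau\le32\sqrt d$, for any $G\ge1$ and $n\ge128G^2\sqrt d/\tau$ we have
\[
G\sqrt{\frac{d+n}{n^2}}\le\frac{G\sqrt d}n+\frac G{\sqrt n}\le\tau .
\]
Taking $G=8$ proves Corollary~\ref{cor:known}. For Corollary~\ref{cor:unknown}, take $G=f(k)$ and require in addition that
\[
s=Kn\ge\big(\sqrt2f(k)K/\tau\big)^{2/(k+2)}d^{1-1/(k+2)} .
\]
If $s\ge d$, the first display gives $\gamma\le\alpha_k+\tau$. If $s<d$, then $n<d$, and the second gives $\gamma-\alpha_k\le f(k)(d/s)^{k/2}K\sqrt{2d}/s\le\tau$. Finally $\tau\ge\alpha_k\ge e^{-k}$, so $(\sqrt2f(k)/\tau)^{2/(k+2)}=O(k)$.
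\end{proof}

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

\begin{proof}
The Chebyshev polynomials satisfy $|T_j|\le1$ on $[-1,1]$, $T_j(1)=1$ and $T_j'(1)=j^2$. For $w\ge1$ they satisfy $T_j(w)\ge\max\big(1,\frac12(w+\sqrt{w^2-1})^j\big)$. Both
\[
r_1(z)=\frac{1-T_{k+2}(1-2z)}{2(k+2)^2}\qquad\text{and}\qquad r_2(z)=z\,\frac{T_{k+1}(1+2\rho-2z)}{T_{k+1}(1+2\rho)}
\]
have the form $z-\sum_{t=0}^kc_tz^{t+2}$. On $[\rho,1]$ we have $|r_1|\le k^{-2}$ and $|r_2|\le2(1+2\sqrt\rho)^{-k}\le2e^{-k\sqrt\rho}$. Use whichever has the smaller bound. In both cases the argument $w$ of the Chebyshev polynomial is affine in $z$, with absolute coefficients summing to at most $5$. By induction on $T_{j+1}=2wT_j-T_{j-1}$, the absolute coefficients of $T_j(w(z))$ sum to at most $11^j$. This bounds $\sum_t|c_t|$.
\end{proof}

\section{Extension to the Original Estimators}\label{app:original}

We show that Theorems~\ref{thm:known} and~\ref{thm:unknown} also hold for Algorithm~1 of~\cite{KVB}, with larger absolute constants and with $f(k)=(2k)^{O(k)}$. That algorithm takes a polynomial as input, and we supply the one from Lemma~\ref{lem:poly}. The transfer is a standard use of Hoeffding's decomposition.

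In one round, their algorithm pulls each arm $n$ times and lets $\hat b_a$ be the average reward. It keeps $\ell$ labeled samples per arm, where $\ell=n$ for known covariance and $\ell=n/2$ otherwise. In the latter case the other contexts form a pool $z_1,\dots,z_s$, with $s=Kn/2$. It estimates $H_{a,a'}$ by $U_0$ or by $\sum_{t\le k}c_tU_t$, respectively. Here $U_t$ is the average of
\[
\xi_{a,i_0}^\top(z_{i_1}z_{i_1}^\top)\cdots(z_{i_t}z_{i_t}^\top)\,\xi_{a',i_{t+1}},\qquad \xi_{a,i}=(y_{a,i}-\hat b_a)x_{a,i},
\]
over \emph{admissible} tuples: those with $i_1<\dots<i_t$, and also $i_0<i_{t+1}$ if $a=a'$. (We use the normalization in Propositions 3 and 4 of~\cite{KVB}. The averages are defined when $\ell\ge2$ and $t\le s$.)

First replace $\hat b$ by $b$. Each factor then depends on one sample, and $\E U_t$ is given by~\eqref{eq:mean}. Let $n_j\in\{\ell,s\}$ be the size of the range of $i_j$. The admissible tuples form at least a fraction $1/D$ of all tuples, where $D=4t^t$ and $0^0=1$. For nonempty $J\subseteq\{0,\dots,t+1\}$, let $h_J$ be the product in which the factors in $J$ are centered and the others are replaced by their means. Put $\zeta_J=\E h_J^2$. Then
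\[
U_t-\E U_t=\sum_J\ \sum_{I=(i_j)_{j\in J}}w_I\,h_J(I),\qquad \sum_Iw_I=1,\qquad 0\le w_I\le\frac D{\prod_{j\in J}n_j},
\]
where $w_I$ is the fraction of admissible tuples that extend $I$. For fixed $J$, the ordering constraints force distinct $I$ to use distinct sets of samples, so the terms $h_J(I)$ are orthogonal. By Cauchy--Schwarz over $J$,
\[
\Var[U_t]\le2^{t+2}D\sum_J\frac{\zeta_J}{\prod_{j\in J}n_j}.
\]
The last sum is exactly the variance of a product of $t+2$ \emph{independent} averages of sizes $n_j$, since all terms in the same expansion of that product are orthogonal. It is therefore bounded by~\eqref{eq:chain}, with $\ell$ and $s$ in place of $n$ and $m$. This gives $\Var[U_0]=O((d+n)/n^2)$ and, for unknown covariance, $\Var[U_t]\le(2k)^{O(k)}\max(1,d/s)^k(d+n)/n^2$.

To restore $\hat b$, write $\xi_{a,i}=(y_{a,i}-b_a)x_{a,i}+(b_a-\hat b_a)x_{a,i}$. This adds three statistics of the same form, in which one or both end factors are plain contexts. They have mean zero and obey the same variance bound. Their coefficients are $b_a-\hat b_a$, $b_{a'}-\hat b_{a'}$ and the product of these, and all three are at most $36$ in absolute value with probability at least $8/9$. Chebyshev's inequality and a union bound now give Propositions~\ref{prop:known} and~\ref{prop:unknown} with larger constants. The argument of Appendix~\ref{app:upper} completes the proof.

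\end{document}
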